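# Causal Discovery with Almost Linearly Many Latent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences determine a causal graph only up to Markov equivalence. Brouillard et al. [2026] showed that a random typed DAG on $d$ variables can nevertheless be recovered as $d\to\infty$, provided that the number of types is fixed and that metadata identify the types. We prove that the number of types can grow as fast as a constant times $d/\ln d$. This order is optimal, even when metadata reveal every type, and our algorithm attains it without any metadata. The algorithm runs in polynomial time, reads only the Markov equivalence class, and knows no model parameter. The guarantee covers every acyclic type graph and allows sparse edge probabilities that vary within types. The algorithm does not estimate types. It tests whether a missing path remains the same when variables are deleted at random, and we analyze this test using reverse hypercontractivity.

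## 1 INTRODUCTION

Large causal systems often contain many variables that play the same role. When all edges between two such groups point the same way, the orientation of one edge carries information about others. This can resolve ambiguities that conditional independences leave open.

Brouillard et al. [2022] made this precise for random graphs whose groups, called types, are observed. Brouillard et al. [2026] considered latent types. Their main result (Theorem 2) recovers the graph with probability tending to one under three assumptions: (i) the graph is a typed DAG with a fixed number $k$ of types, (ii) metadata identify the types, and (iii) the Markov equivalence class is known.

A larger system will usually have more kinds of variables, so it is natural to ask how fast $k$ may grow with $d$. The existing proof cannot go beyond order $\sqrt d$, because it labels metadata using paths that cross the whole type graph. If $k$ equally likely types form a chain, the expected number of such paths is at most $\binom dk k^{-k}\le(ed/k^2)^k$. This tends to zero for $k\ge2\sqrt d$.

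We show that the answer is of order $d/\ln d$, so logarithmically many variables per type suffice. Our argument uses only paths of logarithmic length, and it does not need assumption (ii).

**Contributions:**

- We give an orientation rule based on random deletion of variables (Section 4).
- We prove that it recovers the entire graph, for any number of types, once the expected degrees between interacting types exceed a constant times $\ln d$. For balanced types and edge probabilities bounded below, this allows order $d/\ln d$ types (Section 5.2).
- We prove matching lower bounds, up to constant factors. In particular, perfect metadata cannot improve the order $d/\ln d$ (Section 5.3).

## 2 BACKGROUND

**Markov equivalence.** A v-structure is a pattern $x\to y\leftarrow x'$ with $x$ and $x'$ nonadjacent. Two DAGs lie in the same Markov equivalence class (MEC) exactly when their skeletons and v-structures agree [Verma and Pearl, 1990]. As in assumption (iii), we take the skeleton and the v-structures as given.

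**Concentration.** We use two standard bounds. First, a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$. Second, let $N$ be a finite sum of adapted indicator variables, and let $Q$ be the sum of their conditional means given the past. We call $Q$ the *compensator* of $N$. For all real $\theta$ and all $x>0$,

$$P\big(\theta N-(e^\theta-1)Q>x\big)\le e^{-x}. \tag{1}$$

Indeed, the inequality $1+(e^\theta-1)q\le e^{(e^\theta-1)q}$ gives $\mathbb E\,e^{\theta N-(e^\theta-1)Q}\le1$, and Markov's inequality applies.

## 3 SETTING

### 3.1 TYPING ASSUMPTIONS

Let $\Gamma$ be a DAG on $k$ types, with at least one edge. A *t-DAG* with type graph $\Gamma$ assigns a type $T_x$ to each vertex $x$, and contains an edge $x\to y$ only if $T_x\to T_y$ in $\Gamma$. In particular, vertices of the same type are nonadjacent. A *type path* is a directed path in $\Gamma$. We write $\mathrm{ht}(s)$ for the number of edges in a longest type path starting at $s$.

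### 3.2 GENERATIVE MODEL

**Definition 1** (Growing t-DAG)**.** The vertices $V=[d]=\{1,\dots,d\}$, with $d\ge2$, arrive in increasing order. They carry i.i.d. marks $\omega_x$ from an arbitrary measurable space. The mark determines the type, and $P(T_x=s)=p_s>0$. Given the marks, each pair $x<y$ independently forms an edge $x\to y$ of $G$ with probability $\kappa(\omega_x,\omega_y)$. For marks of types $s$ and $t$, we require $\kappa\ge p_{st}>0$ if $s\to t$ in $\Gamma$, and $\kappa=p_{st}=0$ otherwise.

The process in Definition 2 of Brouillard et al. [2026] is the case $\kappa=p_{st}$. Marks additionally allow hubs and other differences within a type. All parameters, including $k$ and $\Gamma$, may depend on $d$. Our main bound depends on them only through

$$\lambda:=d\,\min_{s\to t}\ \min(p_s,p_t)\,p_{st}. \tag{2}$$

For each type edge $s\to t$, an early vertex of type $s$ expects at least about $\lambda$ children of type $t$. Likewise, a vertex of type $t$ arriving near the end expects at least about $\lambda$ parents of type $s$.

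The observer receives the MEC of $G$ with the vertices renamed by a uniformly random permutation, so the arrival order is hidden. As in Brouillard et al. [2026], the goal is to output $G$ with probability tending to one. This does not require the MEC to be a singleton. For example, an edge between the first two vertices can always be reversed within the MEC.

## 4 METHOD

### 4.1 CERTIFIED PATHS

An edge is *certified in* $S\subseteq V$ if it belongs to a v-structure of the induced subgraph $G[S]$. An edge is *open* if it is not certified in $V$. For $W\subseteq V$, write

$$a\rightsquigarrow^{\ell}_{W}w$$

if there is a directed path of length exactly $\ell$ from $a$ to $w$ whose edges are all certified in $W\cup\{a,w\}$. We use four immediate properties of this relation:

- It can be computed from the MEC in polynomial time.
- It is preserved when $W$ is enlarged.
- It is unaffected by vertices that arrive after $w$.
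- For $\ell\ge1$, it implies that $a<w$ and that a type path of length $\ell$ joins $T_a$ to $T_w$.

Set $L=\lceil\log_2d\rceil$. Let $h(a)$ be the largest $\ell\in\{0,\dots,L\}$ such that $a\rightsquigarrow^\ell_Vw$ for some $w$.

### 4.2 STABLE GAPS

Comparing values of $h$ orients edges near the bottom of the type graph. Elsewhere, both endpoints have value $L$ and we need another asymmetry.

Suppose that $u\to v$. Every type reachable from $T_v$ in $L+1$ steps is reachable from $T_u$ in $L+2$ steps. By acyclicity, this statement fails when $u$ and $v$ are exchanged. We therefore look for vertices that one endpoint reaches and the other misses.

The difficulty is that a vertex can also be missed by accident, because it arrived before the relevant paths had formed. Random deletion separates the two cases. It acts like slowing the arrival process, so it enlarges a set of accidental misses. It leaves a set of misses imposed by $\Gamma$ unchanged.

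Fix a confidence parameter $b\ge\ln d$, with default value $3\ln d$. Let $R=\lceil be^{3b}\rceil$, so that $R\le e^{4b}$. Draw independent sets $W_1,\dots,W_R$, each containing every vertex independently with probability $1/8$. For distinct vertices $a,z$, put

$$\mathrm{Miss}(a,z,W)=\{w:\ z\to w\text{ in }G,\text{ and }a\rightsquigarrow^{L+2}_{W\setminus\{z\}}w\text{ fails}\}.$$

**Definition 2** (Stable gap)**.** The pair $(a,z)$ is a *stable gap* if $|\mathrm{Miss}(a,z,V)|\ge50b$ and $\mathrm{Miss}(a,z,W_j)=\mathrm{Miss}(a,z,V)$ for every $j\le R$.

For an open edge $\{x,y\}$, say that $x$ *dominates* $y$ if there is a vertex $z$, incident to no open edge, such that $x\rightsquigarrow^L_Vz$ and $(y,z)$ is a stable gap. The MEC determines the children of such a vertex $z$, so this condition can be checked.

**Algorithm 1** (input: the MEC and $b$)

1. Orient the edges certified in $V$ according to their v-structures.
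2. Orient each open edge $\{x,y\}$ with $h(x)>h(y)$ as $x\to y$.
3. For each remaining edge, if exactly one endpoint dominates the other, orient the edge away from that endpoint. Otherwise, toss a coin.

The running time is $R$ times a polynomial in $d$, which is polynomial for the default $b$. The algorithm ignores vertex names, so the analysis labels vertices by arrival order.

## 5 THEORETICAL RESULTS

Call a vertex $x$ *early* if $x\le d/8$, and *late* if $x>d/2$. Complete proofs of the results in this section are in Appendices A–D.

### 5.1 PATHS AND GAPS IN GROWING T-DAGS

The first proposition says that certified paths from early to late vertices reflect the type graph exactly, even after deletion.

**Proposition 1** (Certified paths)**.** *Let $b\ge\ln d$ and $\lambda\ge10^4b$. With probability at least $1-d^2e^{-b}$, all of the following hold.*

- **(P1)** *For every $j$, every $w>d/8$ and every type edge $s\to T_w$, the vertex $w$ has at least three parents of type $s$ in $W_j$.*
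- **(P2)** *Every early vertex $a$ satisfies $h(a)=\min(L,\mathrm{ht}(T_a))$.*
- **(P3)** *Let $a$ be early, let $w$ be late, and let $\ell\in\{L,L+2\}$. If a type path of length $\ell$ joins $T_a$ to $T_w$, then $a\rightsquigarrow^\ell_{W_j\setminus\{z\}}w$ for every $j$ and every $z\in V$.*
- **(P4)** *For every type edge $c\to r$, some late vertex of type $c$ has at least $50b$ children of type $r$.*

The second proposition is the main step. It shows that early arrival alone cannot produce a stable gap, and it needs no assumption on $\lambda$.

**Proposition 2** (Stable gaps contain late vertices)**.** *Fix $a<z$. The probability that $(a,z)$ is a stable gap and $\mathrm{Miss}(a,z,V)$ contains no late vertex is at most $6e^{-b}$.*

### 5.2 IDENTIFIABILITY WITH MANY TYPES

**Theorem 1** (Identifiability for any number of types)**.** *Let $G$ be a growing t-DAG with any number of types and any acyclic type graph. If $b\ge\ln d$ and $\lambda\ge10^4b$, then the output $\hat G$ of Algorithm 1 satisfies*

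$$P(\hat G\ne G)\le4d^2e^{-b}.$$

*In particular, if $\lambda\ge3\cdot10^4\ln d$, the default algorithm recovers $G$ from its MEC in polynomial time with probability at least $1-4/d$.*

*Proof sketch.*

- By (P1), both endpoints of an open edge $u\to v$ are early. By (P2), step 2 orients the edge correctly unless $h(u)=h(v)=L$.
- In that case, acyclicity gives a type that $T_u$ reaches in $L+1$ steps and $T_v$ does not reach in $L+2$ steps. By (P3) and (P4), $u$ dominates $v$.
- If $v$ dominated $u$, Proposition 2 would give a late vertex that $u$ misses although a suitable type path exists. This contradicts (P3).

**Corollary 1** (Almost linearly many types)**.** *Suppose that $p_s\ge\rho/k$ for all types and $p_{st}\ge\delta$ on all type edges. The default algorithm recovers $G$ with probability at least $1-4/d$ whenever*

$$k\le\frac{\rho\,\delta}{3\cdot10^4}\cdot\frac d{\ln d}.$$

This follows from $\lambda\ge\rho\delta d/k$. In the setting of Theorem 2 of Brouillard et al. [2026], all parameters are fixed and $\lambda$ is proportional to $d$, so Theorem 1 implies their conclusion. In that setting, the choice $b=\lambda/10^4$ makes the error exponentially small in $d$, at the cost of more computation.

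### 5.3 LIMITS OF IDENTIFIABILITY

Consider the following *paired model*. There is an even number $k$ of equally likely types, grouped into $k/2$ pairs. The type graph has one edge in each pair, and $\kappa=p_{st}=\delta$ on these edges. Thus $\lambda=\delta d/k$.

**Theorem 2** (Optimality)**.** *In the paired model, the following hold as $d\to\infty$.*

- **(a)** *Fix $\delta\in(0,1]$, let $5d/\ln d\le k\le d$, and draw the directions of the type edges by independent fair coins. Every rule that receives the MEC, $k$, $\delta$, the pairing and the type of every vertex recovers $G$ with probability tending to zero.*
- **(b)** *Let $k$ and $\delta$ vary in any way such that $1\le\lambda\le\frac15\ln d$. Every rule that receives the MEC and all model parameters recovers $G$ with probability tending to zero.*

By averaging, every rule in (a) also fails for some deterministic choice of directions. Hence the order $d/\ln d$ in Corollary 1 is optimal, even with metadata that state each type. Part (b) shows that, without metadata, the logarithmic condition on $\lambda$ is needed in sparse and dense models alike.

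## 6 RELATED WORK

**Typed causal discovery.** The growing model is due to Brouillard et al. [2022]. For observed types and no edges within a type, they bound the probability of non-identification by $4\sum_{s\to t}e^{-r_{st}d}$, where $r_{st}=-\frac13\max\{\ln(1-p_s),\ln(1-p_tp_{st})\}$. Their bound does not require an acyclic type graph. For balanced types and edge probabilities bounded below, it tends to zero for up to order $d/\ln d$ types. Corollary 1 reaches this range when nothing is known about the types.

The closest result is Theorem 2 of Brouillard et al. [2026]. From that paper we take two ideas: parents of a common type create v-structures, and heights can stand in for types.

**Equivalence classes of random DAGs.** Katz et al. [2019], Schmid and Sly [2022], Jahn et al. [2025] and Engel and Schmid [2026] study the size of the MEC in several random models. We instead select the generating graph from within the MEC. Reisach et al. [2026] observe that a reachability statistic, the number of relatives, often approximates the causal order in random DAGs.

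**Block models.** One could try to cluster the variables first. Exact recovery of a fixed number of communities is well understood [Abbe and Sandon, 2015], while new computational thresholds appear beyond $\sqrt d$ communities [Chin et al., 2025, Carpentier et al., 2025]. Our method avoids clustering.

**Subsampling and reverse hypercontractivity.** Testing stability under subsampling recalls stability selection [Meinshausen and Bühlmann, 2010], which subsamples observations. Lemma 1 below is a known form of reverse hypercontractivity. Such inequalities go back to Borell [1982], and Mossel et al. [2013] established them on general product spaces. We include a short proof of the case we need.

## 7 DISCUSSION

In growing t-DAGs with balanced types and edge probabilities bounded below, a logarithmic number of variables per type is enough to recover every edge. In the worst case over type graphs, metadata can reduce this number by at most a constant factor.

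The result has several limitations. The constants are far from sharp, and the default algorithm uses order $d^9\ln d$ subsets, so it is not a practical procedure. Like Theorem 2 of Brouillard et al. [2026], it assumes the exact MEC and relies on the random graph model. The lower bounds concern the worst type graph, and particular type graphs may tolerate more types. Metadata may also remain valuable in small systems and when $\lambda$ is below logarithmic order. Finding the sharp constant in Theorem 1 remains open.

# SUPPLEMENTARY MATERIAL

We construct $G$ from independent coordinates $\xi_y=(\omega_y,(U_{xy})_{x<y})$. The $U_{xy}$ are uniform on $[0,1]$, independent of each other and of the marks. For $x<y$, the edge $x\to y$ is present when $U_{xy}<\kappa(\omega_x,\omega_y)$. Call $x$ a *basic parent* of $y$ if $U_{xy}<p_{T_xT_y}$. Every basic parent is a parent.

## A CERTIFIED PATHS

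*Proof of Proposition 1.* Put $\varepsilon=e^{-\lambda/1024}\le e^{-9b}$. Since $\lambda\le d/2$, we have $d>10^4$. Every type incident to an edge of $\Gamma$ has $p_s\ge\lambda/d$, so there are at most $d$ such types.

**Step 1: Parents.** Fix $j$ and $w>d/8$, condition on $T_w$, and let $s\to T_w$. The number of early basic parents of $w$ that have type $s$ and lie in $W_j$ is binomial, with mean at least $\lambda/128$. It is below three with probability at most $\varepsilon$. Hence (P1) fails with probability at most $Rd^2\varepsilon$.

Property (P1) has the following consequence:

$$\text{every edge }x\to y\text{ with }y>d/8\text{ is certified in }(W_j\setminus\{z\})\cup\{x,y\},\text{ for all }j,z. \tag{3}$$

Indeed, $y$ has a parent $x'\in W_j\setminus\{x,z\}$ of type $T_x$, and $x'$ is not adjacent to $x$.

**Step 2: Growth along a type path.** Fix $j$, $z$ and an early vertex $a$. Condition on $T_a$, and fix a type path $T_a=t_0\to t_1\to\dots\to t_m$ with $1\le m\le L+2$. Define

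$$n_i=\min\big(2^i,\lceil dp_{t_i}/\lambda\rceil\big),\qquad\pi_i=p_{t_{i-1}t_i}.$$

Start from $B_0=\{a\}$, which has size $n_0=1$. Scan the vertices after $d/8$ in order, skipping $z$. In stage $i$, accept a vertex if it lies in $W_j$, has type $t_i$, and has a basic parent in $B_{i-1}$. The stage ends once $n_i$ vertices have been accepted, and these form $B_i$. For this calculation, extend the process beyond $d$ if necessary.

Since $1-e^{-x}\ge\frac12\min(1,x)$, each vertex scanned in stage $i$ is accepted independently with probability

$$q_i=\tfrac18p_{t_i}\big(1-(1-\pi_i)^{n_{i-1}}\big)\ge\tfrac1{16}p_{t_i}\min(1,n_{i-1}\pi_i).$$

We claim that $q_i\ge\mu n_i$, where $\mu=\lambda/(32d)$. There are two cases.

- Suppose $n_{i-1}\pi_i\ge1$. Since $dp_{t_i}/\lambda\ge1$, we have $n_i\le2dp_{t_i}/\lambda$, which gives the claim.
- Suppose $n_{i-1}\pi_i<1$. Then $n_{i-1}<1/\pi_i\le dp_{t_{i-1}}/\lambda$, so $n_{i-1}=2^{i-1}\ge n_i/2$. The claim follows from $p_{t_i}\pi_i\ge\lambda/d$.

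The durations $D_i$ of the stages are independent, and $D_i$ is a sum of $n_i$ independent geometric variables with parameter $q_i$. Therefore

$$\mathbb E\,(1-\mu/2)^{-D_i}=\Big(1-\frac{\mu}{2q_i}\Big)^{-n_i}\le\Big(1-\frac1{2n_i}\Big)^{-n_i}\le2.$$

The interval $(d/8,d/4]$ contains at least $d/16$ vertices other than $z$. By Markov's inequality, the probability that the $m$ stages do not finish inside this interval is at most

$$2^{L+2}(1-\mu/2)^{d/16}\le8d\,\varepsilon. \tag{4}$$

**Step 3: Heights.** We always have $h(a)\le\min(L,\mathrm{ht}(T_a))$. If this minimum is positive, apply Step 2 to a type path of that length, with $j=1$ and $z=a$. By (3), the resulting path is certified whenever (P1) holds. Summing (4) over early $a$, the probability that (P1) holds and (P2) fails is at most $d^2\varepsilon$.

**Step 4: Reaching a late vertex.** Fix $a,w,j,z,\ell$ as in (P3). Condition on $T_a$ and $T_w$, and choose a type path $t_0\to\dots\to t_\ell$ between them. Run the first $\ell-2$ stages of Step 2, and suppose they finish by $d/4$. Conditioning on $T_w$ does not affect this event.

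Since $2^{\ell-2}\ge d/4\ge d/\lambda$, we have $n_{\ell-2}\ge dp_{t_{\ell-2}}/\lambda$. Hence $n_{\ell-2}\,p_{t_{\ell-2}t_{\ell-1}}\ge1$.

There are at least $d/8$ vertices $y\ne z$ in $(d/4,d/2]$. Call such a vertex a *link* if it lies in $W_j$, has type $t_{\ell-1}$, has a basic parent in $B_{\ell-2}$, and is a basic parent of $w$. Given the exploration, these vertices are links independently, each with probability at least

$$\tfrac18\cdot p_{t_{\ell-1}}\cdot\tfrac12\cdot p_{t_{\ell-1}t_\ell}\ge\frac{\lambda}{16d}.$$

So a link exists except with probability at most $e^{-\lambda/128}\le\varepsilon$. A link gives a path of length $\ell$ from $a$ to $w$ with interior in $W_j\setminus\{z\}$. By (3), this path witnesses $a\rightsquigarrow^\ell_{W_j\setminus\{z\}}w$.

There are at most $Rd^3/4$ choices of $(a,w,j,z,\ell)$. Thus the probability that (P1) holds and (P3) fails is at most $\frac94Rd^4\varepsilon$.

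**Step 5: Children.** Fix a type edge $c\to r$. The interval $(d/2,3d/4]$ contains a vertex of type $c$ except with probability at most $e^{-\lambda/8}$. Take the first one. The number of vertices of type $r$ after $3d/4$ that have it as a basic parent is binomial, with mean at least $\lambda/4$. This number is at least $\lambda/8\ge50b$ except with probability at most $e^{-\lambda/32}$. Hence (P4) fails with probability at most $2d^2\varepsilon$.

**Conclusion.** The total failure probability is at most $3Rd^4\varepsilon\le3e^{4b+4b-9b}\le d^2e^{-b}$. □

## B STABLE GAPS

### B.1 A RESAMPLING INEQUALITY

**Lemma 1** (Reverse hypercontractivity; cf. Mossel et al. [2013])**.** *Let $\xi$ have finitely many independent coordinates. Obtain $\xi'$ by independently keeping each coordinate with probability $1/2$ and resampling it otherwise. For all measurable sets $A,B$,*

$$P(\xi\in A,\ \xi'\in B)\ge P(\xi\in A)^2\,P(\xi\in B)^2.$$

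*Proof.* We show that

$$\mathbb E\big[f_1(\xi)^2f_2(\xi')^2\big]\ge(\mathbb Ef_1)^2(\mathbb Ef_2)^2$$

for all bounded nonnegative $f_1,f_2$. The lemma is the case of indicators.

First consider one coordinate. We may assume $\mathbb Ef_1=\mathbb Ef_2=1$. Let $v_1,v_2$ be the variances of $f_1(\xi)$ and $f_2(\xi)$, and let $\gamma$ be their covariance. The left side equals

$$\tfrac12\mathbb E[f_1^2f_2^2]+\tfrac12\mathbb E[f_1^2]\,\mathbb E[f_2^2]\ge\tfrac12(1+\gamma)^2+\tfrac12(1+v_1)(1+v_2)\ge1+\tfrac12(v_1+v_2+2\gamma).$$

This is at least one, because $v_1+v_2+2\gamma=\mathrm{Var}(f_1+f_2)$.

For more coordinates, condition on $(\xi_1,\xi_1')$ and apply induction to the rest. This gives the lower bound $\mathbb E[\bar f_1(\xi_1)^2\bar f_2(\xi_1')^2]$, where $\bar f_i$ is the conditional mean of $f_i$ given the first coordinate. The one-coordinate case completes the proof. □

### B.2 PROOF OF PROPOSITION 2

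Put $\eta=e^{-b}$. Throughout, condition on $\xi_1,\dots,\xi_a$ and on $\omega_z$. Let $y_1<\dots<y_n$ be the vertices after $a$ other than $z$, so that $n=d-a-1$. Exactly $i_0=z-a-1$ of them precede $z$, and $y_{i+1}=a+i+2$ for $i\ge i_0$.

Write $\xi=(\xi_{y_1},\dots,\xi_{y_n})$. For $J\subseteq[n]$, let $H_J$ be the marked subgraph of $G$ induced by $[a]\cup\{y_i:i\in J\}$. It depends only on the coordinates of $\xi$ indexed by $J$.

**Step 1: Compensators.** Let $H$ be a marked DAG containing $a$. Add a new vertex $w$ with a fresh mark $\omega$, and add each edge $x\to w$ independently with probability $\kappa(\omega_x,\omega)$. Let $F_H$ be the event that the enlarged graph has no path of length $L+2$ from $a$ to $w$ whose edges are all certified in that graph. Define

$$g(H)=\mathbb E\big[\kappa(\omega_z,\omega)\,\mathbf 1_{F_H}\big].$$

If $H'$ is an induced subgraph of $H$ containing $a$, then

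$$g(H')\ge g(H), \tag{5}$$

because a certified path in the smaller graph remains one in the larger graph.

Now reveal $W_1,\dots,W_R$, and then reveal the vertices of $G$ in order. Let $W$ be $V$ or one of the $W_j$, and let $y>z$. Given the past and $\omega_y$, the edge $z\to y$ is independent of all other edges into $y$. Hence

$$P\big(y\in\mathrm{Miss}(a,z,W)\mid\text{past}\big)=g\Big(G\big[((W\cap[y-1])\setminus\{z\})\cup\{a\}\big]\Big).$$

Let $I=\{i\ge i_0:a+i+2\le d/2\}$, and define

$$\Phi=\sum_{i\in I}g(H_{[i]}),\qquad\Psi_J=\sum_{i=i_0}^{n-1}g(H_{J\cap[i]}).$$

Let $N$ count the vertices of $\mathrm{Miss}(a,z,V)$ that are not late. Its compensator is $\Phi$. Let $N_j=|\mathrm{Miss}(a,z,W_j)|$ and $K_j=\{i:y_i\in W_j\}$. By (5), the compensator of $N_j$ is at least $\Psi_{K_j}$.

Apply (1) to $N$ with $e^\theta=5/4$ and $x=b$. Apply it to each $N_j$ with $e^\theta=3/4$ and $x=5b$. Except with probability at most $\eta+Re^{-5b}\le2\eta$,

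$$N\le1.13\,\Phi+4.5\,b,\qquad N_j\ge0.86\,\Psi_{K_j}-17.5\,b\quad\text{for all }j. \tag{6}$$

We have no concentration bound for $\Phi$, so we work with its upper quantile

$$\varphi=\sup\{x\ge0:P(\Phi\ge x)\ge\eta\}.$$

It satisfies $P(\Phi\ge\varphi)\ge\eta$ and $P(\Phi>\varphi)\le\eta$.

**Step 2: Deletion slows the process.** Call $J\subseteq[n]$ *slow* if $|J\cap[i]|\le i/2$ for all $i\le n$. Fix a slow set $J=\{j_1<\dots<j_m\}$.

The marks are i.i.d., and $\kappa$ does not depend on arrival positions. So the sequence $(H_{\{j_1,\dots,j_l\}})_{l=0}^m$ has the same joint law as $(H_{[l]})_{l=0}^m$, up to renaming the vertices after $a$. Together with (5), this gives

$$\Psi_J\ \overset{\text{law}}{=}\ \sum_{i=i_0}^{n-1}g\big(H_{[\,|J\cap[i]|\,]}\big)\ \ge\ \sum_{i=i_0}^{n-1}g\big(H_{[\lfloor i/2\rfloor]}\big)\ \ge\ 2\Phi.$$

For the last inequality, note that each $i\in I$ satisfies $i_0\le2i$ and $2i+1\le d-2a-3\le n-1$. Thus each term of $\Phi$ appears twice in the preceding sum. We conclude that

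$$P(\Psi_J\ge2\varphi)\ge\eta\quad\text{for every slow }J. \tag{7}$$

**Step 3: From a rare event to almost every graph.** Let $J$ and $J'$ be independent random subsets of $[n]$, also independent of $\xi$. They contain each index independently, with probabilities $1/4$ and $1/2$ respectively. Then $K=J\cap J'$ has the law of each $K_j$.

The walk $2|J\cap[i]|-i$ steps up with probability $1/4$ and down otherwise. By the gambler's ruin formula, it reaches $1$ with probability at most $1/3$. Hence $J$ is slow with probability at least $2/3$.

Consider the set of configurations

$$A=\big\{\xi:\ P(\Psi_K\ge2\varphi\mid\xi)\le\eta^3\big\}.$$

Obtain $\xi'$ by keeping the coordinates in $J'$ and resampling the others. The two configurations agree on $K$, and $K\subseteq J$. By (5),

$$\Psi_K(\xi)=\Psi_K(\xi')\ge\Psi_J(\xi').$$

For each slow value of $J$, apply Lemma 1 to $A$ and $B=\{\Psi_J\ge2\varphi\}$, and use (7). This gives

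$$\eta^3P(A)\ \ge\ P\big(\xi\in A,\ \Psi_K(\xi)\ge2\varphi\big)\ \ge\ \tfrac23P(A)^2\eta^2.$$

Therefore $P(A)\le\frac32\eta$.

Given $\xi\notin A$, the sets $K_j$ are independent. The probability that $\Psi_{K_j}<2\varphi$ for all $j$ is then at most $e^{-R\eta^3}\le\eta$.

**Conclusion.** Outside an event of probability at most $2\eta+\eta+\frac32\eta+\eta\le6\eta$, three things hold: the bounds (6), the bound $\Phi\le\varphi$, and $\Psi_{K_j}\ge2\varphi$ for some $j$.

Suppose in addition that $(a,z)$ is a stable gap and that $\mathrm{Miss}(a,z,V)$ has no late vertex. Then $N_j=N\ge50b$ for every $j$, and so

$$1.72\,\varphi-17.5\,b\le N\le1.13\,\varphi+4.5\,b.$$

This forces $\varphi\le38b$, and hence $N<48b$, a contradiction. Averaging over the conditioning completes the proof. □

## C IDENTIFIABILITY

*Proof of Theorem 1.* Apply Proposition 1, and apply Proposition 2 to all pairs $a<z$. With probability at least $1-4d^2e^{-b}$, properties (P1)–(P4) hold and, for every stable gap $(a,z)$ with $a<z$, the set $\mathrm{Miss}(a,z,V)$ contains a late vertex. We show that $\hat G=G$ on this event.

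Certified edges are oriented correctly. Let $u\to v$ be an open edge, and put $s=T_u$ and $t=T_v$. By (3), $v$ is early. Since $u<v$, so is $u$. Also, $\mathrm{ht}(s)>\mathrm{ht}(t)$.

If $\mathrm{ht}(t)<L$, then (P2) gives $h(u)>h(v)$, and the algorithm orients the edge correctly. Assume from now on that $\mathrm{ht}(t)\ge L$. Then $h(u)=h(v)=L$, and the edge is decided by domination.

**Step 1: $u$ dominates $v$.** There is a type path of length $L+1$ from $s$. Among the endpoints of all such paths, let $r$ be the first in a topological order of $\Gamma$. Let $c$ be its predecessor on one of these paths.

No type path of length $L+2$ joins $t$ to $r$. Otherwise, adding $s\to t$ would give a path of length $L+3$ from $s$ to $r$. Its first $L+1$ edges would end strictly before $r$, contrary to the choice of $r$.

By (P4), there is a late vertex $z$ of type $c$ with at least $50b$ children of type $r$. It is incident to no open edge, because open edges have early endpoints. By (P3), $u\rightsquigarrow^L_Vz$.

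Every child $w$ of $z$ is late. If a type path of length $L+2$ joins $t$ to $T_w$, then by (P3) the vertex $w$ lies in none of the sets $\mathrm{Miss}(v,z,W)$ with $W\in\{V,W_1,\dots,W_R\}$. If there is no such type path, $w$ lies in all of them. These sets are therefore equal, and they contain every child of $z$ of type $r$. So $(v,z)$ is a stable gap.

**Step 2: $v$ does not dominate $u$.** Suppose that $v\rightsquigarrow^L_Vz$ and that $(u,z)$ is a stable gap. Then $u<v<z$, so $\mathrm{Miss}(u,z,V)$ contains a late vertex $w$.

The edge $u\to v$, the path from $v$ to $z$, and the edge $z\to w$ give a type path of length $L+2$ from $s$ to $T_w$. By (P3), $u\rightsquigarrow^{L+2}_{V\setminus\{z\}}w$. This contradicts $w\in\mathrm{Miss}(u,z,V)$.

The algorithm therefore outputs $u\to v$. □

## D LOWER BOUNDS

*Proof of Theorem 2(a).* Call a pair of types *bare* if exactly two vertices have a type in the pair and these two vertices are adjacent. Let $Z$ count the bare pairs. A given pair is bare with probability

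$$\beta=\binom d2\frac{\delta}{k^2}\Big(1-\frac2k\Big)^{d-2}.$$

In the stated range of $k$, we have $\mathbb EZ=k\beta/2\ge(1-o(1))\,\delta d^{3/5}/4\to\infty$. Two given pairs are both bare with probability

$$\binom d2\binom{d-2}2\frac{\delta^2}{k^4}\Big(1-\frac4k\Big)^{d-4}\le\Big(1-\frac2k\Big)^{-4}\beta^2=(1+o(1))\beta^2.$$

By Chebyshev's inequality, $Z\to\infty$ in probability.

For a bare pair, reverse its type edge, reverse the edge between its two vertices, and exchange their arrival positions. Keep their names and types. This operation preserves probability and leaves the input of the rule unchanged. The operations for different bare pairs commute.

The outcomes thus split into classes of $2^Z$ equally likely members, with identical inputs and distinct graphs. Any rule succeeds with probability at most $\mathbb E\,2^{-Z}$, which tends to zero. □

*Proof of Theorem 2(b).* For $u<v$, let $I_{uv}$ indicate that $u\to v$ is an edge and that no other edge touches $u$ or $v$. Put $Z=\sum I_{uv}$.

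Reversing any of these isolated edges gives a graph that is isomorphic and Markov equivalent to $G$. After random renaming, all $2^Z$ such graphs are equally likely. Any rule therefore succeeds with probability at most $\mathbb E\,2^{-Z}$, and it suffices to show that $Z\to\infty$ in probability.

The edge $u\to v$ is present with probability $\delta/(2k)=\lambda/(2d)$. Condition on its presence and on the two types. Each other vertex $w$ is then adjacent to $u$ or $v$ independently, with probability

$$\alpha_w=\frac\lambda d\big(\mathbf 1_{w>u}+\mathbf 1_{w<v}\big)\le\frac{2\lambda}d.$$

Thus $\mathbb EI_{uv}=\frac{\lambda}{2d}\prod_{w\ne u,v}(1-\alpha_w)$, and $\mathbb EZ\ge(1-o(1))\,d\lambda e^{-2\lambda}/4\to\infty$.

Distinct isolated edges cannot share a vertex. Take disjoint pairs $u<v$ and $u'<v'$, and define $\alpha'_w$ for the second pair as above. The two edges are present independently. Given that both are present, they lie in the same pair of types with probability $2/k$.

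Condition also on the four types. A fifth vertex $w$ touches both edges with probability at most $2\delta^2/k$ if they lie in the same pair of types, and with probability zero otherwise. For large $d$, it therefore touches neither edge with probability at most

$$(1-\alpha_w)(1-\alpha'_w)(1+4\delta^2/k),$$

and the last factor can be dropped in the second case.

These events are independent over $w$. Multiplying the bounds, and noting that the four omitted factors $1-\alpha_w$ and $1-\alpha'_w$ are $1-o(1)$, we get

$$\mathbb E[I_{uv}I_{u'v'}]\le(1+o(1))\,\mathbb EI_{uv}\,\mathbb EI_{u'v'}\Big[1+\frac2k\big(e^{4\lambda\delta}-1\big)\Big].$$

By convexity and $\lambda\le\frac15\ln d$,

$$\frac2k\big(e^{4\lambda\delta}-1\big)\le\frac{2\delta}k\,e^{4\lambda}=\frac{2\lambda}d\,e^{4\lambda}\to0.$$

Hence $\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z\to\infty$ in probability. □
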